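\documentclass[10pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Infinite-Horizon Indexability of Totally Nonnegative Markovian Channels with Outdated CSI:\\ True for Three States, False for Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study downlink scheduling over Markovian channels whose Channel State Information (CSI) is revealed only when a user is scheduled. The state of a user is its last observed CSI together with the Age of that CSI (AoCSI). Ornee, Kam, and Shroff schedule ON/OFF channels by a Whittle index, and larger channels by a gain index that requires learning a Lagrange multiplier. We determine how far their indexability theorem extends on this state space, among channels with a totally nonnegative transition matrix and strictly increasing rates. Every three-state channel in this class is indexable, for every discount factor and under the average (vanishing-discount) criterion. For every larger number of states, some channel in the class is not. The standard equiprobable Rayleigh fading model is a counterexample when the rates are packet success probabilities, the signal-to-noise ratio is high, and the fading is slow enough. Over a finite horizon, indexability already fails with three states and four slots. Finally, we build two systems from one four-state channel and memoryless channels. Every index policy that is fixed in advance and ranks memoryless channels by mean rate has regret $\Omega(NHK)$ on one of them, for $N$ users and $K$ episodes of sufficiently large length $H$, even with known statistics.
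\end{abstract}

\section{Introduction}

A Base Station (BS) that serves many users over few wireless resources cannot keep fresh Channel State Information (CSI) for all of them. If CSI is returned only after a transmission, then the BS knows two things about each channel: its last observed state and the Age of that CSI (AoCSI). Maximizing throughput from this information is a Restless Multi-armed Bandit (RMAB) problem.

The usual approach charges a price $\lambda$ per transmission and treats each user separately. A channel is \emph{indexable} if a higher price never turns a decision to wait into a decision to transmit \cite{whittle}. Each state then has a critical price, its Whittle index, which depends on that user's channel alone. Without indexability, the right priorities depend on the price, and the price depends on the whole network.

Ornee, Kam, and Shroff \cite{oks} recently designed online schedulers on the (CSI, AoCSI) state space. For ON/OFF channels they state an indexability theorem \cite[Theorem~5]{oks}, which lets their Algorithm~3 run without a price. For larger channels they use a Maximum Gain First (MGF) policy that updates the price in every episode. Their three-state experiments have no Whittle baseline, and they do not decide whether those channels have a Whittle index at all. This leads to the following question:

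\begin{quote}
{\it How many states can a positively correlated channel have before indexability on the (CSI, AoCSI) state space fails?}
\end{quote}

We express positive correlation by \emph{total nonnegativity}: every minor of the transition matrix is nonnegative. For two states this is the usual condition of nonnegative correlation. The class also contains all slowly varying birth--death channels and both three-state matrices simulated in \cite{oks}. Rates are strictly increasing in the CSI throughout. Our contributions are as follows.

\begin{itemize}
\item Every totally nonnegative three-state channel is indexable, for every discount factor and under the average criterion (see Theorem~\ref{thm:three}). The statement becomes false if the determinant may be negative. It also becomes false if the (CSI, AoCSI) pairs are replaced by arbitrary beliefs (see Proposition~\ref{prop:limits}).

\item For every $C\ge4$, an explicit family of slow birth--death channels with $C$ states is not indexable (see Theorem~\ref{thm:four}). It includes the equiprobable Rayleigh model of \cite{wm}, with success probabilities as rates, at high signal-to-noise ratio (SNR) and small Doppler frequency (see Corollary~\ref{cor:rayleigh}).

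\item With four states, the failure can occur in a state that the optimal policy visits a positive fraction of the time (see Theorem~\ref{thm:recurrent}). This gives an $\Omega(NHK)$ regret lower bound, for long episodes, against the price-free index policies of Definition~\ref{def:free} (see Theorem~\ref{thm:regret}).

\item The theorem of \cite{oks} is stated for a finite horizon. In that form it does not extend to three states: one of the matrices in \cite{oks}, with suitable rates, fails with four slots remaining (see Theorem~\ref{thm:finite}).
\end{itemize}

The table below records whether \emph{every} totally nonnegative channel with $C$ states is indexable.
\begin{center}
\begin{tabular}{l|ccc}
 & $C=2$ & $C=3$ & each $C\ge4$\\ \hline
all finite horizons & yes (\cite{oks}, Theorem~\ref{thm:finite}) & no (Theorem~\ref{thm:finite}) & no (Theorem~\ref{thm:four})\\
all discount factors & yes \cite{lz} & yes (Theorem~\ref{thm:three}) & no (Theorem~\ref{thm:four})\\
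average criterion & yes \cite{lz} & yes (Theorem~\ref{thm:three}) & no (Theorem~\ref{thm:four})
\end{tabular}
\end{center}

\section{Related Work}

Infinite-horizon indexability of two-state channels was studied in \cite{lz,leny,nm08}, and Liu and Zhao \cite{lz} give the index in closed form under both criteria. For more states, K.~Liu \cite{liu} works on the whole belief simplex. He proves indexability for discount factors at most $1/2$, gives an equivalent condition in terms of derivatives of the value function, and uses a relaxed notion of indexability for larger discount factors. Meshram and Kaza \cite{mk} study several structured multi-state models. The closest recent work is by Meshram, Krishna, and Kaza \cite{mkk}. They prove indexability of three-state collapsing bandits with TP2 matrices (all $2\times2$ minors nonnegative), under assumptions that trade off the transition probabilities against the discount factor and that can allow it to approach one. Theorem~\ref{thm:three} imposes only sign conditions on minors, and Proposition~\ref{prop:limits} shows that TP2 alone is not enough for channels. Multi-state channels also appear in \cite{wang}, which gives sufficient conditions for indexability under a waiting-cost objective, and in \cite{ot}, which concerns myopic sensing.

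Non-indexable general RMABs go back to Whittle \cite{whittle}. Ortner et al.\ \cite{ortner} give three specially designed Markov arms on which index policies are suboptimal. Our counterexamples are birth--death channels with increasing rates, and they fail at (CSI, AoCSI) pairs that can actually occur.

We borrow the description of policies by waiting times from \cite{lz,liu}, the use of marginal work from \cite{nm01,liu}, and the comparison with a constant alternative from \cite{whittle}. We also use two facts from \cite{pinkus}. Matrices with all minors positive are dense among totally nonnegative matrices. A nonnegative tridiagonal matrix with nonnegative principal minors is totally nonnegative.

\section{Model and Problem Formulation}

\subsection{System Model}

We use the model of \cite{oks}. In each slot the BS schedules at most $M$ of $N$ users. The channels are independent Markov chains that do not react to scheduling. A \emph{channel} is a pair $(P,h)$. The transition matrix $P$ on $\{1,\dots,C\}$ is irreducible and has a positive diagonal, and $\nu$ denotes its stationary distribution. The rates satisfy $h_1<\dots<h_C$. Scheduling a user whose CSI is $c$ earns $h_c$ and reveals $c$.

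A user is in state $(c,\delta)$, $\delta\ge1$, if its CSI was last observed $\delta$ slots ago and was equal to $c$. The current CSI then has distribution $\e_cP^\delta$, where $\e_c$ is the $c$-th unit row vector. The AoCSI is not truncated. For a column vector $f$ we write $P^jf(c)=\e_cP^jf$. We call $P$ \emph{monotone} if $Pf$ is nondecreasing whenever $f$ is. Every TP2 stochastic matrix is monotone, because its rows increase in the likelihood-ratio order.

\subsection{Per-user Problem and Indexability}

In the per-user problem, a transmission with CSI $c$ earns $h_c-\lambda$ and waiting earns zero. As in \cite{oks}, the \emph{gain} of a state is the optimal action value of transmitting minus that of waiting. We write $\alpha_r(c,\delta;\lambda)$ for the gain when $r$ slots remain, and $\alpha_\beta(c,\delta;\lambda)$ for the infinite-horizon gain with discount factor $\beta\in(0,1)$. The \emph{average criterion} is treated by vanishing discount, as in \cite{lz}. Its gain is $\alpha=\lim_{\beta\uparrow1}\alpha_\beta$, which exists by Lemma~\ref{lem:avg} below.

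\begin{definition}\label{def:index}
\textbf{(Indexability).} A channel is \emph{indexable} under a given criterion if every state $(c,\delta)$ has an index $W(c,\delta)$ such that its gain is nonnegative for $\lambda<W(c,\delta)$ and nonpositive for $\lambda>W(c,\delta)$. Over a finite horizon, the index may depend on $r$. A \emph{reversal} at a state is a pair of prices $\lambda<\lambda'$ with strictly negative gain at $\lambda$ and strictly positive gain at $\lambda'$.
\end{definition}

Thus a channel is indexable if ties can be broken so that the passive set grows with the price. A reversal rules this out under every tie-breaking convention.

\section{Problem Simplification}

Nothing is learned while a user waits. It therefore suffices to choose, after each observation $c$, a waiting time $d_c\in\{1,2,\dots,\infty\}$ until the next transmission. Let $v(c)$ be the optimal value from a slot in which the user is scheduled and the CSI turns out to be $c$. Under discounting, dynamic programming gives
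\begin{align}
v(c)&=h_c-\lambda+\max_{1\le d\le\infty}\beta^dP^dv(c),\label{eq:v}\\
\alpha_\beta(c,\delta;\lambda)&=P^\delta v(c)-\max_{\delta<\tau\le\infty}\beta^{\tau-\delta}P^\tau v(c),\label{eq:gain}
\end{align}
where an infinite wait has value zero. With $r$ slots remaining,
\begin{align}
v_r(c)&=h_c-\lambda+\max\{0,\ P^dv_{r-d}(c):1\le d<r\},\label{eq:vr}\\
\alpha_r(c,\delta;\lambda)&=P^\delta v_r(c)-\max\{0,\ P^{\delta+m}v_{r-m}(c):1\le m<r\}.\label{eq:gainr}
\end{align}
The average criterion has two regimes. In the first, the user earns a positive long-run net reward $g$. In the second, it is eventually dropped.

\begin{lemma}\label{lem:avg}
The limit $\alpha$ exists for every channel, state, and price. Moreover:

(a) If $g>0$ and $v$ satisfy
\begin{equation}\label{eq:acoe}
v(c)=h_c-\lambda+\max_{1\le d<\infty}\,[P^dv(c)-gd]\quad\text{for all }c,
\end{equation}
then $\alpha(c,\delta;\lambda)=P^\delta v(c)-\max_{\tau>\delta}[P^\tau v(c)-g(\tau-\delta)]$.

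(b) If $\nu v<0$, $v(1)=h_1-\lambda$, and
\begin{equation}\label{eq:total}
v(c)=h_c-\lambda+\max\{0,\ P^dv(c):d\ge1\}\quad\text{for all }c,
\end{equation}
then $\alpha(c,\delta;\lambda)=P^\delta v(c)-\max\{0,\ P^\tau v(c):\tau>\delta\}$, and $\alpha_r(c,\delta;\lambda)\to\alpha(c,\delta;\lambda)$ as $r\to\infty$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:avg}.
\end{proof}

Under the average criterion, the \emph{optimal waiting times} are the maximizers in \eqref{eq:acoe} or \eqref{eq:total}.

\section{Three-state Channels}

\begin{theorem}\label{thm:three}
Let $(P,h)$ be a three-state channel with $P$ totally nonnegative. It is indexable for every $\beta\in(0,1)$ and under the average criterion. If also $\det P>0$, then each function $\lambda\mapsto\alpha_\beta(c,\delta;\lambda)$ has exactly one zero, which lies in $(h_1,h_3)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:three}.
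\end{proof}

The slope of the gain in $\lambda$ is minus the \emph{marginal work}, the discounted number of extra transmissions caused by transmitting now. At a zero of the gain, the marginal work is proportional to the marginal value of the shortfall $h_3-h_c$. After the top state is seen the user is scheduled again at once, and the shortfall there is zero. Only two coordinates remain, and total nonnegativity controls their ratio.

\begin{remark}
The matrices simulated in \cite{oks} are
\[
P_1=\begin{bmatrix}0.8&0.2&0\\0.1&0.8&0.1\\0&0.2&0.8\end{bmatrix},\qquad
P_2=\begin{bmatrix}0.5&0.4&0.1\\0.25&0.5&0.25\\0.1&0.4&0.5\end{bmatrix}.
\]
Both are TP2, with determinants $0.48$ and $0.04$. Hence both have Whittle indices for any increasing rates, and the discounted indices can be found by bisection on \eqref{eq:gain}.
\end{remark}

The next result shows that the determinant condition and the choice of state space both matter. The gain at a belief $\omega$ is defined by replacing $\e_cP^\delta$ with $\omega$.

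\begin{proposition}\label{prop:limits}
The following hold under the average criterion, and hence for all $\beta$ close to one.

(a) The channel with $h=(0,74,84)$ and the TP2 matrix
\[
P=\begin{bmatrix}0.6&0.4&0\\0.4&0.3&0.3\\0&0.5&0.5\end{bmatrix},\qquad\det P=-0.08,
\]
has a reversal at state $(2,1)$.

(b) The channel with $h=(0,9.5,10)$ and matrix $P_1$ has a reversal at the belief $(\frac13,0,\frac23)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:limits}.
\end{proof}

By Theorem~\ref{thm:three}, the channel in (b) has no reversal at any pair $(c,\delta)$. The state space of \cite{oks} can therefore be indexable when the belief simplex is not.

\section{Channels with Four or More States}

\subsection{Slow Birth--Death Channels}

\begin{theorem}\label{thm:four}
Let $G$ be an irreducible birth--death generator on $C\ge4$ states with
\begin{equation}\label{eq:cond}
G(C-2,C-1)>G(C,C-1).
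\end{equation}
There is $\kappa>0$, depending only on $G$, with the following property. For every strictly increasing $h$ with
\begin{equation}\label{eq:sat}
h_C-h_2\le\kappa\,(h_C-h_1),
\end{equation}
there is $\zeta>0$ such that, for all sufficiently small $\varepsilon>0$, the totally nonnegative channel $(I+\varepsilon G,h)$ satisfies:

(a) There are prices $\lambda<\lambda'$, both within $O(\varepsilon)$ of $h_C$, such that under the average criterion every optimal waiting time after CSI $C-1$ at price $\lambda$ exceeds every such time at price $\lambda'$ by at least $\zeta/\varepsilon$.

(b) It has a reversal under the average criterion, for all $\beta$ close to one, and for all sufficiently long finite horizons.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:four}.
\end{proof}

The mechanism is as follows. At these prices, a user seen below level $C-1$ is dropped. By \eqref{eq:cond}, a dip from $C-1$ to $C-2$ is undone faster than a rise to $C$. A slightly longer wait hides more dips, postpones the drop, and so \emph{increases} the total number of transmissions. When transmissions become more expensive, the BS therefore checks the channel sooner.

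The hypotheses hold in the Rayleigh fading model of Wang and Moayeri \cite{wm}. There the SNR is exponential with mean $\bar\gamma$. We split it into $C$ equiprobable cells at the thresholds $\bar\gamma x_j$, where $x_j=\ln\frac{C}{C-j}$ for $1\le j<C$. The level-crossing formula gives $P=I+\varepsilon G$, where $\varepsilon$ is the Doppler frequency times the slot length and
\begin{equation}\label{eq:rayleigh}
G(j,j+1)=G(j+1,j)=(C-j)\sqrt{2\pi x_j}.
\end{equation}
Let $b(\gamma)$ be the error probability at SNR $\gamma$, and let $h_j$ be the mean of $1-b$ over cell $j$. Assume that $b$ is strictly decreasing and decays at least exponentially. Uncoded BPSK packets of any fixed length are an example.

\begin{corollary}\label{cor:rayleigh}
For $C=3$, this Rayleigh channel is indexable under both infinite-horizon criteria whenever the diagonal entries of $P$ exceed $1/2$. For each $C\ge4$, each sufficiently large $\bar\gamma$, and then each sufficiently small $\varepsilon$, it has the reversals of Theorem~\ref{thm:four}(b).
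\end{corollary}
\begin{proof}
Diagonal dominance makes the principal minors positive, so the first claim follows from Theorem~\ref{thm:three}. By \eqref{eq:rayleigh}, condition \eqref{eq:cond} reads $4\ln(C/2)>\ln C$, or $C^3>16$. As $\bar\gamma\to\infty$, the quantity $1-h_2\le b(\bar\gamma x_1)$ is exponentially small, while $1-h_1\ge b(1)(1-e^{-1/\bar\gamma})$. Hence \eqref{eq:sat} holds for large $\bar\gamma$.
\end{proof}

\subsection{Regret Lower Bound}

The reversal above occurs where the long-run net reward is zero. To affect long-run throughput, we need a reversal at a state that recurs.

\begin{theorem}\label{thm:recurrent}
Consider the totally nonnegative matrix
\[
P=\begin{bmatrix}0.9&0.1&0&0\\0.1&0.5&0.4&0\\0&0.4&0.5&0.1\\0&0&0.1&0.9\end{bmatrix}.
\]
There are rates $h$ arbitrarily close to $(1,13,16,17.6)$ and prices $\lambda_-<16<\lambda_+$ arbitrarily close to $16$ such that
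\[
\alpha(3,1;\lambda_-)<0<\alpha(3,1;\lambda_+).
\]
At both prices, \eqref{eq:acoe} has a solution with $g>0$, and the gain at $(4,1)$ is positive.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:recurrent}.
\end{proof}

Fix such a channel and prices, and define two systems $\mathcal S_-$ and $\mathcal S_+$ with $N=2M$ users. In $\mathcal S_\pm$, there are $M$ \emph{Markov users} with channel $(P,h)$ and $M$ \emph{memoryless users} with i.i.d.\ CSI and mean rate $\lambda_\pm$. As in \cite{oks}, there are $K$ episodes of $H$ slots from a fixed initial state, and regret is measured against the optimal policy with known statistics.

\begin{definition}\label{def:free}
In slot $t$ of episode $k$, a \emph{price-free index policy} gives index $I_{k,t}(c,\delta)$ to a Markov user in state $(c,\delta)$ and index $J_{k,t}(\lambda)$ to a memoryless user with mean rate $\lambda$. Each $J_{k,t}$ is nondecreasing. These functions are fixed in advance and are the same in both systems, but may depend on $P,h,N,H,K$. The $M$ largest indices are scheduled, and ties between the two types always favor the same type.
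\end{definition}

\begin{theorem}\label{thm:regret}
There are constants $a,b>0$ such that, for all $M,H,K$ and all initial states, every price-free index policy has regret at least $NK(aH-b)$ in $\mathcal S_-$ or in $\mathcal S_+$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:regret}.
\end{proof}

\begin{remark}
In $\mathcal S_\pm$ it is optimal to schedule the Markov users with positive finite-horizon gain at price $\lambda_\pm$ and to fill the remaining places with memoryless users. The loss in Theorem~\ref{thm:regret} therefore comes from ignoring the price. The loss per user does not vanish as $N\to\infty$.
\end{remark}

\section{Finite Horizon}

Part (a) below is \cite[Theorem~5]{oks} for positively correlated channels. The argument given there tracks the immediate reward, so we include a proof that also accounts for the continuation values.

\begin{theorem}\label{thm:finite}
(a) Every totally nonnegative two-state channel is indexable over every finite horizon.

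(b) For the matrix $P_1$ and rates $h=(0,152,252)$,
\[
\alpha_4(2,1;160)=-0.048,\qquad\alpha_4(2,1;162)=0.04.
\]
Hence this channel is not indexable over any horizon of four or more slots.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:finite}.
\end{proof}

\section{Conclusion}

For totally nonnegative channels with increasing rates, indexability on the (CSI, AoCSI) state space is guaranteed for exactly two states over a finite horizon, and for up to three states over an infinite horizon. With four states, price-free index policies can have linear regret. Two questions remain open. We do not know whether a condition like \eqref{eq:cond} is necessary for failure. We also do not know whether the Rayleigh model can fail with Shannon rates in place of success probabilities.

\begin{thebibliography}{99}
\bibitem{oks} T.~Z. Ornee, C.~Kam, and N.~B. Shroff, ``Online scheduling for throughput maximization of time-varying Markovian channels with unknown statistics,'' arXiv:2608.19398, 2026.
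\bibitem{whittle} P.~Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol.~25A, pp.~287--298, 1988.
\bibitem{wm} H.~S. Wang and N.~Moayeri, ``Finite-state Markov channel---a useful model for radio communication channels,'' \emph{IEEE Trans. Veh. Technol.}, vol.~44, no.~1, pp.~163--171, 1995.
\bibitem{lz} K.~Liu and Q.~Zhao, ``Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~11, pp.~5547--5567, 2010.
\bibitem{leny} J.~Le Ny, M.~Dahleh, and E.~Feron, ``Multi-UAV dynamic routing with partial observations using restless bandit allocation indices,'' in \emph{Proc. American Control Conference}, 2008.
\bibitem{nm08} J.~Ni\~no-Mora, ``An index policy for dynamic fading-channel allocation to heterogeneous mobile users with partial observations,'' in \emph{Proc. Next Generation Internet Networks}, 2008.
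\bibitem{liu} K.~Liu, ``Relaxed indexability and index policy for partially observable restless bandits,'' arXiv:2107.11939.
\bibitem{mk} R.~Meshram and K.~Kaza, ``Indexability and rollout policy for multi-state partially observable restless bandits,'' arXiv:2108.00892, 2021.
\bibitem{mkk} R.~Meshram, A.~Krishna, and K.~R. Kaza, ``Whittle index policy for three state collapsing bandits,'' arXiv:2610.36733, 2026.
\bibitem{wang} K.~Wang et al., ``Opportunistic scheduling revisited using restless bandits: Indexability and index policy,'' \emph{IEEE Trans. Wireless Commun.}, 2019, doi:10.1109/TWC.2019.2931690.
\bibitem{ot} Y.~Ouyang and D.~Teneketzis, ``On the optimality of myopic sensing in multi-state channels,'' arXiv:1305.6993, 2013.
\bibitem{ortner} R.~Ortner, D.~Ryabko, P.~Auer, and R.~Munos, ``Regret bounds for restless Markov bandits,'' arXiv:1209.2693, 2012.
\bibitem{nm01} J.~Ni\~no-Mora, ``Restless bandits, partial conservation laws and indexability,'' \emph{Adv. Appl. Probab.}, vol.~33, no.~1, pp.~76--98, 2001.
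\bibitem{pinkus} A.~Pinkus, \emph{Totally Positive Matrices}. Cambridge University Press, 2010.
\bibitem{puterman} M.~L. Puterman, \emph{Markov Decision Processes}. Wiley, 1994.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:avg}}\label{app:avg}

\emph{Bounds.} Write $v_\beta$ for the solution of \eqref{eq:v}. Put $B=\max_c|h_c-\lambda|$ and $R=v_\beta-(h-\lambda\one)$. By \eqref{eq:v},
\[
\beta Pv_\beta\le R\le\beta P\max(v_\beta,R)\le\beta Pv_\beta+B\one,
\]
so $\|(I-\beta P)v_\beta\|_\infty\le2B$. Since $P^j\to\one\nu$ geometrically, both $g_\beta=(1-\beta)\nu v_\beta$ and $\bar v_\beta=v_\beta-(\nu v_\beta)\one$ are bounded uniformly in $\beta$.

The values $v_r$ are nondecreasing in $r$. Let $v_\infty$ be their limit. The discounted reward of a policy is the average of its $r$-slot rewards with weights $(1-\beta)\beta^{r-1}$, so $v_\beta\le v_\infty$. Following an optimal $r$-slot policy and then stopping gives $\liminf_{\beta\uparrow1}v_\beta\ge v_r$. Thus $v_\beta\to v_\infty$. As $\bar v_\beta$ is bounded, the entries of $v_\infty$ are all finite or all infinite.

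\emph{A comparison.} Let $(g,v)$ solve \eqref{eq:acoe} with maximizers $d=(d_c)$, and let $S$ have rows $\e_cP^{d_c}$. Because $P$ has a positive diagonal, $S(c,c')>0$ whenever $P(c,c')>0$. So $S$ is irreducible. Suppose that $g'\le g$ and that
\[
v'(c)\ge h_c-\lambda+P^jv'(c)-g'j\quad\text{for all }c\text{ and }j\ge1.
\]
Then $w=v-v'$ satisfies $w\le Sw-(g-g')d$. Averaging over the stationary distribution of $S$ forces $g'=g$ and $w=Sw$, so $w$ is constant. In particular, \eqref{eq:acoe} has at most one solution, up to adding a constant to $v$.

\emph{Existence of $\alpha$.} If $v_\infty$ is finite, then \eqref{eq:gain} and \eqref{eq:gainr} both converge to
\begin{equation}\label{eq:limfin}
P^\delta v_\infty(c)-\sup\{0,\ P^\tau v_\infty(c):\tau>\delta\}.
\end{equation}
If $v_\infty$ is infinite, then $v_r\ge\one$ for some $r$. Repeating the corresponding policy every $r$ slots shows that $\liminf g_\beta>0$. Equation \eqref{eq:v} can be written as
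\[
\bar v_\beta(c)=h_c-\lambda+\max_d\Big[\beta^dP^d\bar v_\beta(c)-g_\beta\sum_{j<d}\beta^j\Big].
\]
The maximizers here and in \eqref{eq:gain} stay bounded as $\beta\uparrow1$. Every limit point of $(g_\beta,\bar v_\beta)$ therefore solves \eqref{eq:acoe}. By uniqueness, $\alpha_\beta$ converges to the expression in (a).

\emph{Part (a).} If $v_\infty$ were finite, the comparison with $(g',v')=(0,v_\infty)$ would give $g=0$. So $v_\infty$ is infinite, and the previous paragraph applies.

\emph{Part (b).} Induction on \eqref{eq:vr} gives $v_r\le v$, so $v_\infty\le v$. Choose maximizers in \eqref{eq:total} with $d_1=\infty$, and define $S$ as above, with a zero row whenever $d_c=\infty$. Then $w=v-v_\infty$ satisfies $0\le w\le Sw$. A zero row can be reached from every state, so $S^j\to0$ and $w=0$. Now use \eqref{eq:limfin}.

The same proof applies when $\e_cP^\delta$ is replaced by any belief.

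\section{Proof of Theorem~\ref{thm:three}}\label{app:three}

Assume $\det P>0$ until the last step. The \emph{density} of a nonnegative row vector $\omega$ is the vector $(\omega_i/\nu_i)_i$. We write $\det[a;b;c]$ for the determinant with rows $a,b,c$.

\begin{lemma}\label{lem:tn}
(i) If $\omega$ has nonincreasing (or nondecreasing) density, so does $\omega P$. If $f$ is strictly increasing, so is $Pf$.

(ii) If $f(c)\le0<\nu f$, there is $J$ such that $P^jf(c)>0$ exactly when $j\ge J$.

(iii) Suppose the density of $\e_2P^{j_0}$ is larger at $1$ than at $2$. Then $\e_2P^j$ has nonincreasing density for $j\ge j_0$, and $\det[\e_1P^i;\e_2P^j;\nu]\ge0$ for all $i,j\ge0$.
\end{lemma}

\begin{proof}
(i) The density of $\omega$ is nonincreasing exactly when the matrix with rows $\omega,\nu$ has nonnegative $2\times2$ minors. By the Cauchy--Binet formula and $\nu P=\nu$, this property passes to $\omega P$. The other case is symmetric. Since $P$ is monotone, it acts on the increments $(f_2-f_1,f_3-f_2)$ through a nonnegative $2\times2$ matrix. That matrix has determinant $\det P>0$, so it has no zero row.

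(ii) The same $2\times2$ matrix has real eigenvalues $\mu_2,\mu_3>0$, and these are the other two eigenvalues of $P$. By the Cayley--Hamilton theorem, the differences $z_j=P^{j+1}f(c)-P^jf(c)$ satisfy
\[
z_{j+1}-\mu_3z_j=\mu_2^j(z_1-\mu_3z_0).
\]
Thus $z_j/\mu_3^j$ is monotone, and $P^jf(c)$ cannot rise, fall, and rise again. It starts at a nonpositive value and has a positive limit, which gives the claim.

(iii) We first show that the density of $\e_2P^j$ never has a strict minimum at $2$. Let $a,b,c$ be the densities of $\nu_i\e_iP^j$ for $i=1,2,3$. They sum to $(1,1,1)$. By (i), $a$ is nonincreasing and $c$ is nondecreasing. Also,
\[
0<\det[a;b;c]=(a_1-a_2)(c_3-c_2)-(a_2-a_3)(c_2-c_1).
\]
If $b_2<b_1$ and $b_2<b_3$, then $c_2-c_1>a_1-a_2\ge0$ and $a_2-a_3>c_3-c_2\ge0$. This contradicts the display.

Hence the density of $\e_2P^{j_0}$ is nonincreasing and not constant, and by (i) it stays nonincreasing afterwards. Suppose that at some time $j$ the density were larger at $3$ than at $2$. It would then be nondecreasing from time $j$ on. At time $\max(j,j_0)$ it would be constant, which is impossible. So at all times the density at $2$ is at least the density at $3$.

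For $i\ge j$, put $x=\e_1P^{i-j}$. The determinant in (iii) equals $(\det P)^j(x_1\nu_3-x_3\nu_1)$, which is nonnegative by (i). For $i<j$, put $x=\e_2P^{j-i}$. The determinant equals $(\det P)^i(x_2\nu_3-x_3\nu_2)$, which is nonnegative by the previous paragraph.
\end{proof}

\emph{Step 1: Reduction to marginal work.} Fix $\beta$ and $(c,\delta)$. For $\lambda\le h_1$ it is optimal always to transmit, and for $\lambda\ge h_3$ never to transmit. In both ranges the gain is $P^\delta h(c)-\lambda$, and $h_1<P^\delta h(c)<h_3$. The gain is continuous, so it has a zero, and all zeros lie in $(h_1,h_3)$. We show that both one-sided derivatives are negative at every zero. This makes the zero unique.

For a waiting rule $d=(d_1,d_2,d_3)$, let $S$ have rows $\beta^{d_i}\e_iP^{d_i}$, and put $n=(I-S)^{-1}\one$. The value of the rule is $(I-S)^{-1}(h-\lambda\one)$, which has slope $-n$ in $\lambda$. Both terms of \eqref{eq:gain} are therefore maxima of affine functions of $\lambda$.

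Let $\lambda$ be a zero, and approach it by a sequence of prices from one side. At each price choose the smallest maximizers $d_i$ in \eqref{eq:v} and any maximizer $\tau$ in \eqref{eq:gain}. Then $\tau\ge d_c$. Indeed, this is clear if $d_c\le\delta$, and otherwise $\tau$ is also a maximizer in \eqref{eq:v}. Pass to a subsequence along which $d$ and $\tau$ converge in $\{1,2,\dots,\infty\}$. The limits are maximizers at $\lambda$, and still $\tau\ge d_c$. Subgradients of a convex function converge to the one-sided derivative. So the one-sided derivative of the gain is $-w$, where
\[
w=P^\delta n(c)-\beta^{\tau-\delta}P^\tau n(c).
\]
We must show $w>0$. This is clear if $\tau=\infty$, so let $\tau<\infty$. Then
\begin{equation}\label{eq:tie}
P^\delta v(c)=\beta^{\tau-\delta}P^\tau v(c)\ge0.
\end{equation}

\emph{Step 2: The top state.} Value iteration shows that $v$ is nondecreasing, and \eqref{eq:v} then makes it strictly increasing. By Lemma~\ref{lem:tn}(i), every $P^jv$ is strictly increasing. Since $P(3,3)<1$, the sequence $P^jv(3)$ is strictly decreasing in $j$. Thus \eqref{eq:tie} excludes $c=3$. Moreover $Pv(3)>P^\tau v(3)\ge P^\tau v(c)\ge0$, so $d_3=1$.

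\emph{Step 3: Passing to the shortfall.} Put $\eta=h_3-\lambda>0$ and $\ell=h_3\one-h$. Define
\[
\psi=\eta n-v=(I-S)^{-1}\ell,\qquad y=(I-\beta P)\psi,\qquad u=(\beta P-I)v,
\]
and the row vectors
\[
\omega=\sum_{j=\delta}^{\tau-1}\beta^{j-\delta}\e_cP^j,\qquad x^{(i)}=\sum_{0\le j<d_i}\beta^j\e_iP^j.
\]
The sums telescope. Using \eqref{eq:tie} for the first two identities,
\begin{equation}\label{eq:ids}
\omega u=0,\qquad\omega y=\eta w,\qquad x^{(i)}y=\ell_i,\qquad x^{(i)}u=\lambda-h_i.
\end{equation}
Since $d_3=1$, we have $y_3=0$ and $u_3<0$. Also $\nu y=(1-\beta)\nu\psi>0$. It remains to prove $\omega y>0$. Let $F$ be the density of $\omega$, and note that $F_c>0$.

\emph{Step 4: Three cases.}

\emph{Case 1: $y_c\le0$.} Let $s_j=\beta^jP^jy(c)$. By Lemma~\ref{lem:tn}(ii), $s_j>0$ exactly for $j\ge J$. Since $\sum_{j<d_c}s_j=\ell_c>0$, we have $J<d_c\le\tau$. If $\delta\ge J$, every term of $\omega y$ is positive. Otherwise,
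\[
\beta^\delta\omega y=\sum_{\delta\le j<\tau}s_j\ge\sum_{j<\tau}s_j\ge\sum_{j<d_c}s_j>0.
\]

\emph{Case 2: $c=1$ and $y_1>0$.} By Lemma~\ref{lem:tn}(i), $F_1\ge F_2$. Hence $\omega y=F_2\,\nu y+(F_1-F_2)\nu_1y_1>0$.

\emph{Case 3: $c=2$ and $y_2>0$.} Now $\omega y=F_1\,\nu y+(F_2-F_1)\nu_2y_2$, which is positive if $F_2\ge F_1$. Suppose, for a contradiction, that $F_1>F_2$ and $\omega y\le0$.

Then Lemma~\ref{lem:tn}(iii) applies with some $j_0<\tau$. So $\e_2P^\tau$ has nonincreasing density. As $v$ is increasing, $\nu v\ge P^\tau v(2)\ge0$. Therefore $\nu u=-(1-\beta)\nu v\le0$.

Let $X$ be the density of $x^{(1)}$, which is nonincreasing. Lemma~\ref{lem:tn}(iii) and multilinearity give $\det[x^{(1)};\omega;\nu]\ge0$, that is,
\[
(X_1-X_2)(F_2-F_3)\ge(X_2-X_3)(F_1-F_2).
\]
Put $a=(X_1-X_2)/(F_1-F_2)\ge0$. Then $X-aF=(b,b,b+b')$ for some real $b$, where $b'=a(F_2-F_3)-(X_2-X_3)\ge0$. Equivalently,
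\[
x^{(1)}=a\,\omega+b\,\nu+b'\nu_3\,\e_3.
\]
Apply this identity to $y$. By \eqref{eq:ids}, $0<\ell_1=a\,\omega y+b\,\nu y$, so $b>0$. Applying it to $u$ gives
\[
0<\lambda-h_1=b\,\nu u+b'\nu_3u_3\le0,
\]
a contradiction. This proves the discounted statement when $\det P>0$.

\emph{Step 5: Limits.} Suppose that a sequence of gains converges pointwise in $\lambda$, and that each has an index in $[h_1,h_3]$. Any limit point of these indices is then an index for the limiting gain. If $\det P=0$, approximate $P$ by matrices with all minors positive and normalize their rows. The right side of \eqref{eq:v} is a $\beta$-contraction that depends continuously on $P$, so the discounted gains converge. Hence every totally nonnegative $P$ is indexable for each $\beta$. Letting $\beta\uparrow1$ and using Lemma~\ref{lem:avg} gives the average case.

\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

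We first solve the per-user problem when all but the top two CSI values lead to dropping the user. Appendix~\ref{app:four} uses the same solution.

Let $P$ be a monotone birth--death matrix with $C\ge3$, and let $\lambda<h_C$. Put
\[
k=C-1,\qquad q=P(C,k),\qquad\eta=h_C-\lambda,\qquad\ell_j=h_C-h_j.
\]
Write $p_j(d)=P^d(k,j)$ and $p_<(d)=\sum_{j<k}p_j(d)$. The latter is bounded away from zero over $d\ge1$. Define
\begin{equation}\label{eq:A}
A(d)=\eta+\frac{\eta\,(1+p_C(d)/q)-\ell_k-\sum_{j<k}p_j(d)\ell_j}{p_<(d)}.
\end{equation}
Consider vectors $v$ with $v(j)=h_j-\lambda$ for $j<k$ and $v(C)=v(k)+\eta/q$. For any value of $v(k)$, substitution gives
\begin{equation}\label{eq:Aid}
P^dv(k)=v(k)-(h_k-\lambda)+p_<(d)\,[A(d)-v(k)].
\end{equation}

\begin{lemma}\label{lem:top}
Take $v(k)=\sup_dA(d)$. Suppose that $v(k)>h_k-\lambda$, that $\nu v<0$, and that $P^dv(k-1)\le0$ for all $d\ge1$. Then Lemma~\ref{lem:avg}(b) applies to $v$. The optimal waiting times after CSI $k$ are the maximizers of $A$, which form a nonempty finite set. The gain $\alpha(k,\delta;\lambda)$ is negative if $\delta$ is below all of them, and positive if $\delta$ is the largest.
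\end{lemma}

\begin{proof}
The left side of \eqref{eq:Aid} tends to $\nu v<0$, so $A(d)$ stays away from its supremum for large $d$. Hence $\max_dP^dv(k)=v(k)-(h_k-\lambda)>0$, with the same maximizers as $A$. This is \eqref{eq:total} at $k$.

The vector $v$ is increasing. By monotonicity, $P^dv(j)\le0$ for $j<k$, which is \eqref{eq:total} at those states. Also $P^dv(C)$ is nonincreasing in $d$, and $v(C)-\eta=Pv(C)\ge\max_dP^dv(k)>0$. This is \eqref{eq:total} at $C$. The signs of the gain follow from Lemma~\ref{lem:avg}(b).
\end{proof}

For $C=3$ the third hypothesis follows from the other two, because $P^dv(1)\le\nu v$. Note also that $A(d)$ is Lipschitz in $\lambda$, uniformly in $d$.

\emph{Part (a).} Here $\e_2P=(0.4,0.3,0.3)$ and $\e_2P^2=(0.36,0.40,0.24)$, so
\[
A(1)=16-5(\lambda-59),\qquad A(2)=16-\tfrac{46}{9}(\lambda-59).
\]
At $\lambda=59$, take $v=(-59,16,66)$. Then $Pv(2)=P^2v(2)=1$. Since $\nu=(5,5,3)/13$, we have $\nu v=-17/13$. The sequence $s_d=P^dv(2)-\nu v$ obeys $s_{d+2}=0.4s_{d+1}+0.08s_d$ with $s_1=s_2=30/13$. For $d\ge3$ this gives $s_d\le0.48\cdot30/13$, so $P^dv(2)<0$, and \eqref{eq:Aid} gives $A(d)<15$.

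Lemma~\ref{lem:top} therefore applies near $\lambda=59$. The unique maximizer is $d=2$ just below $59$ and $d=1$ just above it. This is a reversal at $(2,1)$.

\emph{Part (b).} At $\lambda=9$, take $v=(-9,1,6)$. Then $\nu v=-\frac14$ and $P^dv(2)=-\frac14+\frac54(0.6)^d$. By \eqref{eq:Aid}, $d=1$ is the unique maximizer near this price, and Lemma~\ref{lem:top} gives
\[
v=(-9,1,6)-(\lambda-9)(1,16,21).
\]
For $\omega=(\frac13,0,\frac23)$ and $\lambda=9$,
\[
\omega P^mv=-\tfrac14+\tfrac52(0.8)^m-\tfrac54(0.6)^m.
\]
This equals $1$ for $m=0,1$ and is at most $0.9$ for $m\ge2$. Near $\lambda=9$, the gain at $\omega$ is therefore $\omega v-\omega Pv=(\lambda-9)/3$.

\section{Proof of Theorem~\ref{thm:four}}\label{app:four}

For small $\varepsilon$, the matrix $P=I+\varepsilon G$ is tridiagonal, nonnegative, and diagonally dominant, so it is totally nonnegative. We use the notation of Appendix~\ref{app:limits}, with $k=C-1\ge3$. Rescale the rates so that $\ell_1=1$. Then \eqref{eq:sat} says $\ell_2\le\kappa$. Parametrize the price by
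\[
\lambda=h_C-\theta q,\qquad q=\varepsilon G(C,k),\qquad\theta>0.
\]

\emph{Step 1: The limiting objective.} For $t\in(0,\infty]$, let $\hat p_j(t)=e^{tG}(k,j)$, with $\hat p_j(\infty)=\nu_j$, and let $\hat p_<=\sum_{j<k}\hat p_j$. Define
\[
\rho(t)=\frac{\hat p_C(t)}{\hat p_<(t)},\qquad
\Theta(t)=\frac{\ell_k+\sum_{j<k}\hat p_j(t)(\ell_j-\ell_k)}{\hat p_C(t)}.
\]
The continuous-time analogue of \eqref{eq:A} is
\[
\hat A(t;\theta)=-\ell_k+\rho(t)\,[\theta-\Theta(t)].
\]
It is continuous on $(0,\infty]$ and tends to $-\infty$ as $t\downarrow0$, locally uniformly in $\theta$.

The forward equations give
\[
\hat p_C'=G(k,C)\hat p_k-G(C,k)\hat p_C,\qquad
\hat p_<'=G(k,k-1)\hat p_k-G(k-1,k)\hat p_{k-1}.
\]
Expanding to second order shows that $\rho$ is analytic at zero, with
\[
\rho(t)=\frac{G(k,C)}{G(k,k-1)}\Big[1+\frac{G(k-1,k)-G(C,k)}{2}\,t+O(t^2)\Big].
\]
By \eqref{eq:cond}, there is $t_0>0$, depending only on $G$, with $\rho'>0$ on $(0,t_0]$.

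\emph{Step 2: The choice of $\kappa$.} Let $m_0=\min_{t\in[t_0,\infty]}\hat p_1(t)>0$. State $1$ is at least two steps from $k$, so $\hat p_1(s)/\hat p_C(s)\to0$ as $s\downarrow0$. This is where $C\ge4$ is used. Choose $s<t_0$ with $\hat p_1(s)/\hat p_C(s)<m_0/4$, and put $\kappa=m_0\hat p_C(s)/4$. For all $t\ge t_0$,
\[
\Theta(s)\le\frac{\hat p_1(s)+\kappa}{\hat p_C(s)}<\frac{m_0}{2}\le\hat p_1(t)(1-\kappa)\le\Theta(t).
\]
So the minimum $\theta_0>0$ of $\Theta$ is attained only in $(0,t_0)$.

\emph{Step 3: The hypotheses of Lemma~\ref{lem:top} in the limit.} Put $a(\theta)=\max_t\hat A(t;\theta)$ and
\[
v^\theta=(-\ell_1,\dots,-\ell_{k-1},\,a(\theta),\,a(\theta)+\theta).
\]
Then $a(\theta_0)=-\ell_k$, and $a(\theta)>-\ell_k$ for $\theta>\theta_0$. As in \eqref{eq:Aid},
\[
e^{tG}v^{\theta_0}(k)=\hat p_C(t)\,[\theta_0-\Theta(t)]\le0,
\]
with strict inequality at $t=\infty$. The vector $v^{\theta_0}$ is strictly increasing. So is $e^{tG}v^{\theta_0}$ for finite $t$: couple two copies of the chain monotonically, and note that with positive probability neither moves. By compactness,
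\begin{equation}\label{eq:strict}
\max_{t\in[0,\infty]}e^{tG}v^\theta(k-1)<0
\end{equation}
at $\theta=\theta_0$. By continuity, we can fix $\theta_0<\theta'<\theta$ so close to $\theta_0$ that, at both $\theta'$ and $\theta$, inequality \eqref{eq:strict} holds and all maximizers of $\hat A$ lie in $(0,t_0)$.

\emph{Step 4: The maximizers move.} Let $t$ and $t'$ be maximizers for $\theta$ and $\theta'$. Adding their optimality inequalities gives $(\theta-\theta')(\rho(t)-\rho(t'))\ge0$, so $t\ge t'$. If $t=t'$, the $t$-derivatives of both objectives would vanish there. But they differ by $(\theta-\theta')\rho'(t)>0$. So $t>t'$. The two sets of maximizers are compact, and hence $t-t'\ge2\zeta$ for some fixed $\zeta>0$.

\emph{Step 5: Return to discrete time.} The generator $G$ is diagonalizable with real nonpositive eigenvalues. Therefore
\[
\sup_{d\ge0}\|(I+\varepsilon G)^d-e^{\varepsilon dG}\|\to0\quad\text{as }\varepsilon\downarrow0.
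\]
Also $\eta\to0$ and $\eta/q=\theta$. For each $t_1>0$, it follows that $A(d)-\hat A(\varepsilon d;\theta)\to0$ uniformly over $\varepsilon d\ge t_1$. For $\varepsilon d<t_1$, both $p_C(d)$ and $p_<(d)$ are at most $|G(k,k)|t_1$. If $t_1$ and $\varepsilon$ are small, then
\[
A(d)\le\eta-\frac{\ell_k}{2|G(k,k)|t_1},
\]
and such $d$ cannot be maximizers.

Hence the vector $v$ of Lemma~\ref{lem:top} converges to $v^\theta$. By $a(\theta)>-\ell_k$ and \eqref{eq:strict}, the hypotheses of that lemma hold for small $\varepsilon$. The scaled maximizers $\varepsilon d$ approach the set of maximizers of $\hat A(\cdot;\theta)$. The same is true for $\theta'$.

The prices $\lambda=h_C-\theta q$ and $\lambda'=h_C-\theta'q$ satisfy $\lambda<\lambda'$, so Step~4 proves (a). Let $\delta$ be the largest optimal waiting time at $\lambda'$. Lemma~\ref{lem:top} gives $\alpha(k,\delta;\lambda)<0<\alpha(k,\delta;\lambda')$. By Lemma~\ref{lem:avg}(b), both $\alpha_\beta$ and $\alpha_r$ converge to these values. This proves (b).

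\section{Proof of Theorem~\ref{thm:recurrent}}\label{app:recurrent}

The matrix $P$ is symmetric, with eigenvalues $1$, $\mu=0.5+\sqrt{0.17}$, $0.8$, and $0.5-\sqrt{0.17}$, in decreasing order. It is positive definite and tridiagonal, hence totally nonnegative. The eigenvector for $0.8$ is $(1,-1,-1,1)$. The eigenvector for $\mu$ has the form $(-x,-y,y,x)$ with $x,y>0$. Also,
\[
\e_3P=(0,\,0.4,\,0.5,\,0.1),\qquad\e_3P^2=(0.04,\,0.40,\,0.42,\,0.14).
\]

\emph{Step 1: A reference vector.} Let $v^0=(-15,-3,1,17)$, so that $\nu v^0=0$. For $d=0,1,2,3$, the values of $P^dv^0(3)$ are $1,1,1,0.984$. The successive differences are a nonzero combination of three exponentials with positive bases, so they have at most two real zeros. These zeros are $d=0$ and $d=1$. Hence $P^dv^0(3)$ decreases strictly to zero from $d=2$ on. By reflection symmetry and monotonicity,
\[
P^dv^0(1)\le P^dv^0(2)=-P^dv^0(3)-2(0.8)^d<0.
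\]
Finally, $P^dv^0(4)$ is nonincreasing and $Pv^0(4)=15.4$. The suprema of $P^dv^0(c)$ over $d\ge1$ are thus $(0,0,1,15.4)$.

\emph{Step 2: The rates.} For small $g>0$, put $v^g=v^0+(0,0,0,25g)$ and define
\[
h_c=16+v^g(c)-\max_{d\ge1}\,[P^dv^g(c)-gd].
\]
Then $(g,v^g)$ solves \eqref{eq:acoe} at $\lambda=16$, and $h\to(1,13,16,17.6)$ as $g\downarrow0$.

For $c=4$, the only maximizer is $d_4=1$. For $c=3$, both $d=1$ and $d=2$ give $1+1.5g$, and for small $g$ there is no other maximizer. For $c=1,2$, all maximizers tend to infinity as $g\downarrow0$.

The vector $v^0$ has a positive component along $(-x,-y,y,x)$. For $c=1,2$ and large $j$, the increment $P^{j+1}v^g(c)-P^jv^g(c)$ therefore lies between two positive multiples of $\mu^j$, uniformly in small $g$. This increment is at least $g$ at $j=d_c-1$ and at most $g$ at $j=d_c$. So $d_c=\log g/\log\mu+O(1)$, and $d_1-d_2$ stays bounded.

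\emph{Step 3: Marginal work.} For any rule $d$ made of these maximizers, let $(\sigma,n)$ be the unique solution of
\[
n(c)=1-\sigma d_c+P^{d_c}n(c),\qquad n(1)=0.
\]
Fix $d_3\in\{1,2\}$ and let $g\downarrow0$. The matrix with rows $\e_cP^{d_c}$ converges to an irreducible matrix. Its stationary distribution $\xi$ stays bounded away from zero, and $\sigma=1/\sum_c\xi_cd_c$. So $\sigma\to0$, each $\sigma d_c$ is bounded, and $n$ is bounded. Subtracting the equations for $c=2$ and $c=1$ gives
\[
n(2)=\sigma(d_1-d_2)+P^{d_2}n(2)-P^{d_1}n(1)\to0.
\]
The equation for $c=4$ gives $n(4)-n(3)\to10$. The equation for $c=3$ then gives $n(3)\to5$ if $d_3=1$, and $n(3)\to60/11$ if $d_3=2$. Consequently,
\begin{equation}\label{eq:slope}
P^2n(3)-Pn(3)-\sigma=0.04\,[n(4)-2n(3)]-\sigma\ \longrightarrow\ \tfrac15\ \text{ or }\ \tfrac2{11}.
\end{equation}
Fix $g$ so small that $h$ is strictly increasing and the left side of \eqref{eq:slope} is positive for every such rule.

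\emph{Step 4: Varying the price.} Restrict the maxima in \eqref{eq:acoe} to the waiting times that are optimal at $\lambda=16$. This is a finite semi-Markov decision problem in which every rule is irreducible, so its optimality equation has a solution at every price \cite[Ch.~11]{puterman}. That solution is the evaluation of one of the rules in Step~3. Up to an additive constant in $v$, it equals
\[
\tilde g=g-(\lambda-16)\sigma,\qquad\tilde v=v^g-(\lambda-16)n.
\]
For $\lambda$ close to $16$, we have $\tilde g\ge g/2$, and the excluded waiting times remain strictly worse than the retained ones. So $(\tilde g,\tilde v)$ solves the full equation \eqref{eq:acoe}. Lemma~\ref{lem:avg}(a) gives $\alpha(4,1;\lambda)>0$ and
\[
\alpha(3,1;\lambda)=P\tilde v(3)-P^2\tilde v(3)+\tilde g=(\lambda-16)\,[P^2n(3)-Pn(3)-\sigma].
\]
This has the sign of $\lambda-16$.

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

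Fix one of the systems, with $\lambda\in\{\lambda_-,\lambda_+\}$. Any set of Markov users can be scheduled, with memoryless users filling the remaining places. The expected throughput of an episode is then $MH\lambda$ plus the net rewards of the Markov users at price $\lambda$. The index policy schedules a Markov user exactly when its index beats $J_{k,t}(\lambda)$. Its regret is therefore at least the sum of its losses in the $M$ per-user problems.

Let $(g,v)$ solve \eqref{eq:acoe}, and put $U(c,\delta)=\max_{\tau\ge\delta}[P^\tau v(c)-g(\tau-\delta)]$. This function is bounded and satisfies
\[
g+U(c,\delta)=\max\Big\{\sum_{c'}P^\delta(c,c')\,[h_{c'}-\lambda+U(c',1)],\ U(c,\delta+1)\Big\}.
\]
The two terms differ by $\alpha(c,\delta;\lambda)$. Call it an \emph{error} to transmit when $\alpha<0$ or to wait when $\alpha>0$. By telescoping, the expected net reward of any policy over $H$ slots is $gH+O(1)$ minus the expected sum of $|\alpha|$ over its errors.

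Since $\alpha(c,\delta;\lambda)\to g>0$ as $\delta\to\infty$, there are constants $a_0,D$, valid for both prices, such that every error has $|\alpha|\ge a_0>0$ and $\alpha>0$ for $\delta\ge D$. The loss of a user in an episode is thus at least $a_0$ times its expected number of errors, minus a constant.

Call a slot \emph{bad} for a system if the index policy would make an error there in state $(3,1)$. If the policy transmits in that state in $\mathcal S_-$, the slot is bad for $\mathcal S_-$. Otherwise it also waits in $\mathcal S_+$, because $J_{k,t}$ is nondecreasing, and the slot is bad for $\mathcal S_+$. Put $L=D+4$. For one of the systems, at least $K(H-L)/2$ pairs $(k,t)$ with $t>L$ are bad.

Fix such a pair and a Markov user. Consider the event that its CSI equals $4$ in slots $t-L+3,\dots,t-2$ and equals $3$ in slot $t-1$. Every positive entry of $P$ is at least $0.1$, so this event has probability at least $10^{-L}$. Suppose it occurs and there is no error in slots $t-L,\dots,t-1$. The user is then scheduled in one of the $D$ slots with CSI $4$. Since $\alpha(4,1;\lambda)>0$, it stays scheduled through slot $t-1$. Its state in slot $t$ is $(3,1)$, and an error occurs there.

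So each bad pair produces an error in slots $t-L,\dots,t$ with probability at least $10^{-L}$. Each error is counted at most $L+1$ times. Every Markov user therefore makes at least
\[
\frac{10^{-L}K(H-L)}{2(L+1)}
\]
errors in expectation. Summing the losses over the $N/2$ Markov users proves the theorem.

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

\emph{Part (a).} Normalize $h=(0,1)$ and put $p=P(2,2)\ge P(1,2)$. If $\lambda\ge p$, no transmission from a state $(c,\delta)$ has positive expected reward, and the gain is $P^\delta(c,2)-\lambda\le0$. It suffices to show that $\alpha_r/(1-\lambda)$ is nonincreasing for $\lambda<p$.

Consider the optimal rule that transmits exactly when the gain is nonnegative. The gain is at least the expected immediate reward, because the BS may ignore what it observes. So the rule always transmits in state $(2,1)$. Let $d_r$ be its waiting time after CSI $1$ is observed with $r$ slots remaining, where $d_r=r$ means that it never transmits again.

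We claim that $d_r\le d_{r-1}+1$. By \eqref{eq:gainr}, the gain is concave in the probability of CSI $2$, and it is positive when that probability is one. So in each slot the rule transmits above a threshold. Since $P^j(1,2)$ is nondecreasing in $j$, an earlier observation of CSI $1$ leads to a transmission no later than a more recent one does. This proves the claim.

Let $\psi_r(c)$ be the expected number of transmissions with CSI $1$, counted from a transmission with CSI $c$ and $r$ slots remaining. Put $\psi_0=0$ and $y_r=\psi_r-P\psi_{r-1}$. Then $y_r(2)=0$, and telescoping gives
\[
\sum_{0\le j<d_r}P^j(1,1)\,y_{r-j}(1)=1.
\]
We have $y_1(1)=1$, and $P^j(1,1)$ is nonincreasing in $j$. By induction on $r$ and the claim,
\[
y_r(1)=1-\sum_{j=1}^{d_r-1}P^j(1,1)\,y_{r-j}(1)\ge1-\sum_{i=0}^{d_{r-1}-1}P^i(1,1)\,y_{r-1-i}(1)=0.
\]

Fix $r,c,\delta$. The functions in \eqref{eq:vr} and \eqref{eq:gainr} are piecewise affine in $\lambda$. So the range $\lambda<p$ splits into finitely many intervals on which $d_1,\dots,d_r$ and a maximizer $m$ in \eqref{eq:gainr} are constant. Here $m=r$ stands for the option of value zero. On each interval the marginal work $w$ is constant, and
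\[
\frac{\alpha_r(c,\delta;\lambda)}{1-\lambda}=w-\frac1{1-\lambda}\sum_{0\le j<m}P^{\delta+j}y_{r-j}(c).
\]
The sum is a nonnegative constant on the interval, so the right side is nonincreasing. Continuity in $\lambda$ completes the proof.

\emph{Part (b).} Write $\lambda=152+x$ with $8\le x\le10$. We claim that, for $r\le4$,
\[
v_r=(-152-x,\ -x,\ B_r-x),
\]
where $B_1=100$ and $B_r=100-x+0.8B_{r-1}$. Explicitly,
\[
B_2=180-x,\qquad B_3=244-1.8x,\qquad B_4=295.2-2.44x.
\]
For the matrix $P_1$, we have $P^d(2,1)=P^d(2,3)=(1-0.6^d)/4$. Vectors of the claimed form therefore satisfy
\[
P^dv_r(2)=\tfrac14(1-0.6^d)(B_r-152)-x.
\]
This is negative for $r\le2$ and all $d$, and $Pv_3(2)=9.2-1.18x<0$. By monotonicity, the same holds from CSI $1$. So for $r\le4$, the maximum in \eqref{eq:vr} is zero at $c=1,2$. At $c=3$ it is positive and attained by $d=1$, since $P^dv_{r-d}(3)\le Pv_{r-d}(3)\le Pv_{r-1}(3)$. The claim follows by induction on $r$.

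In \eqref{eq:gainr} for $\alpha_4(2,1;\lambda)$, the terms $P^3v_2(2)$ and $P^4v_1(2)$ are negative, while
\[
Pv_4(2)=14.32-1.244x,\qquad P^2v_3(2)=14.72-1.288x>0.
\]
Hence $\alpha_4(2,1;\lambda)=0.044x-0.4$. This equals $-0.048$ at $x=8$ and $0.04$ at $x=10$.

\end{document}
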